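\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Eop}{\mathcal E^{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Third Scaling Law for the Expected Loss of Trained Deep ResNets, with Corrections to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected test loss of a ResNet of depth $L$, width $M$ and embedding dimension $D$ after a fixed number of gradient steps from a Gaussian initialisation, in the Maximal Local Update parameterisation. We prove that it has a joint asymptotic expansion, to all orders, in the three variables $\frac1L$, $\frac D{LM}$ and $\frac1D$. The bounds on the coefficients and the remainder do not depend on the input dimension, the number of samples or the vocabulary size, and the last two may be exponentially large in $D$. No shape constraint, gradient clipping or convexity is needed. With $P$ residual parameters and $L\asymp M\asymp D$, the expected loss converges at the rate $P^{-1/3}$, against $P^{-1/5}$ for the outputs and $P^{-1/6}$ for the hidden states. An example shows that the exponent is sharp. The higher orders allow the expected loss of a large network to be predicted, to any polynomial accuracy, from much smaller ones.
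\end{abstract}

\noindent\textbf{Keywords:} Deep Residual Networks, Scaling Laws, Feature Learning, Weak Error Expansions, Extrapolation

\section{Introduction}
Empirical scaling laws are statements about the loss. For a fixed amount of training data, the loss of a language model approaches its limit like a power of the number of parameters \cite{kaplan}, with a fitted exponent of $0.34$ in \cite{hoffmann}. Fitting depth and embedding dimension separately gives terms close to $1/L$ and $1/D$ \cite{depth}, and hence an exponent of $1/3$, attained at a constant ratio $D/L$ \cite{universality}. The rigorous theory of deep feature-learning networks has so far led to other predictions. Its sharpest result, due to Gibson and Reisinger \cite{GR}, concerns the outputs and points to the exponent $1/5$ and the shape $D\asymp L^2$. In this paper, we compute the expected loss in the same model and obtain the exponent $1/3$ and a constant ratio.

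We consider ResNets with $L$ blocks of $M$ neurons each,
\[
h_0=W_{\mathrm{in}}x,\qquad h_l=h_{l-1}+\frac1{LM}\sum_{m=1}^M\phi^{lm}\rho(\ip{\psi^{lm}}{h_{l-1}}),\qquad y=W_{\mathrm{out}}^\top h_L\in\R^V,
\]
with hidden states in $\R^D$. All parameters are trained for $K$ steps in the Maximal Local Update (MLU) parameterisation \cite{chizat}, in which the features of every block move by an amount of order one. Let $\Risk(L,M,D)$ be the test loss averaged over the initialisation. In this average, we cap the logits at a constant level, which they stay below with overwhelming probability when $D\le LM$.

\begin{theorem}[Main Result, Informal]
Suppose that the activation and the loss are smooth, and that the number of samples plus the vocabulary size $V$ is at most $e^D$. Then $\Risk$ has an expansion to all orders in $\frac1L$, $\frac D{LM}$ and $\frac1D$, which begins
\begin{equation}\label{eq:law}
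\Risk(L,M,D)=\Risk_\infty+\frac{\gamma_L}L+\gamma_M\frac D{LM}+\frac{\gamma_D}D+\mathcal O\bigg(\Big(\frac1L+\frac D{LM}+\frac1D\Big)^2\bigg).
\end{equation}
All bounds are uniform in the shape, the input dimension, the number of samples and $V$.
\end{theorem}

The main difficulty is that $D$ grows with the number of neurons. In a fixed dimension, one expects an expansion in powers of $1/(LM)$. Here the weights of a neuron have norm $\sqrt D$, so every derivative of the training dynamics can cost a power of $D$. We show that the response of the trained network to $m$ additional neurons is a sum over \emph{forests} on these neurons. After averaging, each factor $D$ requires a cycle. A cycle can only be created by identifying two neurons, which costs a factor $1/(LM)$. Therefore, at every order, $D$ is paid for by $LM$.

\subsection{Literature Review}
Chizat \cite{chizat} proved that the hidden states converge to a mean ODE at the rate $L^{-1}+\sqrt{D/(LM)}$. Chaintron, Chizat and Maass \cite{CCM1} took $D\to\infty$ at an additional cost $D^{-1/2}$, and conjectured the output rate $L^{-1}+D/(LM)+D^{-1/2}$. Gibson and Reisinger \cite{GR} proved the corresponding upper bound in depth and width, uniformly in $V$. They treat convex losses, clipped updates and shapes with $D\lesssim M\wedge LM^{2/3}$, with constants that depend on the number of samples. Their class of initialisations is larger than ours, and they need less smoothness.

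The limit is identified as a Gaussian mean ODE in \cite{CCM2}, with bounds that are uniform in the data but contain $\sqrt{D/(LM)}$. We use two ideas from that paper: the mean-field model sees the embeddings only through their inner products, and grouping layers removes the constraint $D\lesssim M$. Feng and Lu \cite{FL} prove a central limit theorem in the depth when the other dimensions are fixed. None of these results gives a rate better than $P^{-1/5}$ for the loss in the joint limit.

Finite-size corrections in feature-learning networks have been computed by the methods of statistical physics \cite{BP,BNLHP}, and diagrams are used to count powers of the width in \cite{DG}. The $1/D$ term is attributed in \cite{superposition} to the overlaps between $V\gg D$ token embeddings, which is the regime our uniform bounds are designed to include. The optimisation that leads from $1/L+1/D$ to $P^{-1/3}$ is that of \cite{universality}, where the form of the loss is an empirically supported hypothesis.

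Our proof starts from a von Mises expansion \cite{vM}. Weak error expansions and their use for extrapolation are classical for time discretisations \cite{TT}, and are known for mean-field particle systems of fixed dimension \cite{CST}.

\subsection{The Loss and the Shape of the Network}
Let $P=2LMD$ be the number of residual parameters. Optimising each error under this budget, and choosing the shallowest shape of optimal order, gives the following comparison.
\begin{center}
\begin{tabular}{llll}
Quantity&Error&Optimal order&Shape\\\hline
Hidden states \cite{chizat,CCM1}&$L^{-1}+\sqrt{D/(LM)}+D^{-1/2}$&$P^{-1/6}$&$D\asymp L^2$, $M\asymp L^3$\\
Outputs \cite{CCM1,GR}&$L^{-1}+D/(LM)+D^{-1/2}$&$P^{-1/5}$&$D\asymp M\asymp L^2$\\
Expected loss&$L^{-1}+D/(LM)+D^{-1}$&$P^{-1/3}$&$D\asymp M\asymp L$
\end{tabular}
\end{center}
The second shape is also relevant to the loss in one special case. If the limiting predictions already minimise the test loss, then $\gamma_L=\gamma_M=0$, and that shape achieves $P^{-2/5}$.

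The law \eqref{eq:law} concerns the average over initialisations, about which a single run may fluctuate by $D^{-1/2}$. Moreover, the signs of the coefficients depend on the task and the learning rates (Appendix~\ref{app:ex}).

\subsection{Contributions}
\begin{itemize}
\item \emph{Joint expansion.} We expand the expected loss to all orders in depth, width and embedding dimension, uniformly in the data and the vocabulary (Theorem~\ref{thm:main}).
\item \emph{Scaling law.} We derive the exponent $1/3$ and the optimal aspect ratio from the training dynamics, and prove that the exponent is sharp (Theorem~\ref{thm:third}).
\item \emph{Extrapolation.} We estimate the expected loss of arbitrarily large networks to accuracy $\delta$, from small networks with $\delta^{-2-o(1)}$ residual parameters in total (Corollary~\ref{cor:extra}).
\end{itemize}

\section{ResNets near Infinity}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $[n]:=\{1,\dots,n\}$, and
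\[
N:=LM,\qquad\alpha:=\frac DN,\qquad\varepsilon:=\frac1L+\alpha+\frac1D.
\]
The neurons are numbered $j\in[N]$ in order of their layers $l(j)\in[L]$. Our vectors in $\R^D$ are those of \cite{GR} divided by $\sqrt D$, which does not change the outputs.

\subsection{Parameter Initialisation}
Let $\mathcal X$ be a finite set of training and test samples. Each sample has an input $x\in\R^{d_{\mathrm{in}}}$ with $|x|\le1$, by which we denote it, and a loss $\ell_x:\R^V\to\R$. The initial parameters $\theta_j=(\theta^1_j,\theta_j^2):=(\phi_{j,0},\psi_{j,0})$ have the standard Gaussian law $\mathsf g$ on $\R^{2D}$. The entries of $W_{\mathrm{in},0}$ and $W_{\mathrm{out},0}$ are $\mathcal N(0,1/D)$. All these variables are independent.

Set $\mathcal A:=\mathcal X\sqcup[V]$. Let $e_x:=W_{\mathrm{in},0}x$, let $e_c$ be the $c$-th column of $W_{\mathrm{out},0}$, and put
\[
G:=(\ip{e_u}{e_{u'}})_{u,u'\in\mathcal A},\qquad G_\infty:=\E G.
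\]
The matrix $G_\infty$ does not depend on $D$.

\subsection{Model Set-Up}
At step $0\le k\le K$, and with the sample $x$ suppressed, the forward and backward passes are
\begin{align*}
h_{l,k}&=W_{\mathrm{in},k}x+\frac1N\sum_{l(j)\le l}\phi_{j,k}\,\rho(p_{j,k}),&p_{j,k}&=\ip{\psi_{j,k}}{h_{l(j)-1,k}},\\
a_{l,k}&=W_{\mathrm{out},k}\nabla\ell_x(y_k)+\frac1N\sum_{l(j)>l}\psi_{j,k}\,\rho'(p_{j,k})\,q_{j,k},&q_{j,k}&=\ip{\phi_{j,k}}{a_{l(j),k}},
\end{align*}
where $y_k=W_{\mathrm{out},k}^\top h_{L,k}$. The batch at step $k$ is any deterministic probability vector $\pi_k$ on $\mathcal X$, and $\pi_k[\cdot]$ denotes the average over it. The updates are
\begin{equation}\label{eq:update}
\begin{aligned}
\phi_{j,k+1}&=\phi_{j,k}-\eta\,\pi_k[a_{l(j),k}\,\rho(p_{j,k})],\\
\psi_{j,k+1}&=\psi_{j,k}-\eta\,\pi_k[h_{l(j)-1,k}\,\rho'(p_{j,k})\,\cl(q_{j,k})],\\
W_{\mathrm{in},k+1}&=W_{\mathrm{in},k}-\eta_{\mathrm{in}}\pi_k[a_{0,k}x^\top],\\
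W_{\mathrm{out},k+1}&=W_{\mathrm{out},k}-\eta_{\mathrm{out}}\pi_k[h_{L,k}\nabla\ell_x(y_k)^\top],
\end{aligned}
\end{equation}
with learning rates in $[0,\bar\eta]$. The choice $\cl(q)=q$ is plain gradient descent.

\begin{assumption}\label{as:rho}
The functions $\rho$ and $\cl$ are smooth, and each of their derivatives of order $r\ge1$ is bounded.
\end{assumption}

Write $y:=(y_k(x)_c)_{k,x,c}$ for the array of all logits. We measure it by an observable $\varphi(y)$. Fix constants $\Lambda_{r,R}$, and call a smooth function $f$ of finitely many variables \emph{regular} if
\begin{equation}\label{eq:regular}
\sum_{i_1,\dots,i_r}\ \sup_{\|y\|_\infty\le R}|\partial_{i_1}\cdots\partial_{i_r}f(y)|\le\Lambda_{r,R}\qquad\text{for all }r,R\ge1.
\end{equation}

\begin{assumption}\label{as:loss}
The losses $\ell_x$ and the observable $\varphi$ are regular.
\end{assumption}

The cross-entropy and the mean squared error are regular with constants independent of $V$ (Appendix~\ref{app:ex}). The main example of an observable is a test loss $\varphi(y)=\sum_x\pi_*(x)\ell_x(y_K(x))$, which is regular with the same constants for every probability vector $\pi_*$.

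\paragraph{Constants.} Unless stated otherwise, constants depend only on $K$, $\bar\eta$, $\rho$, $\cl$, the $\Lambda_{r,R}$, and the order of the derivative, moment or expansion in question. They never depend on $L$, $M$, $D$, $d_{\mathrm{in}}$, $|\mathcal X|$ or $V$.

\subsection{Limiting Models}
A \emph{state} $z=(z_\beta)_{\beta\in\mathcal I}$ is a family of vectors in $\R^D$, with one \emph{slot} $\beta$ for each $h_{l,k}(x)$, each $a_{l,k}(x)$ and each column $w_{c,k}$ of $W_{\mathrm{out},k}$. Its Gram matrix is $\Gamma(z)$. Its logits $\ip{w_{c,k}}{h_{L,k}(x)}$ are entries of $\Gamma(z)$.

A neuron in layer $l$ with initial parameters $\theta$ can be \emph{trained along} any state, by reading $h_k:=h_{l-1,k}$ and $a_k:=a_{l,k}$ from $z$ in \eqref{eq:update}. Write $\phi_k,\psi_k$ for its parameters. Its features satisfy
\begin{equation}\label{eq:PQ}
\begin{aligned}
P_k(x)&=\ip{\theta^2}{h_k(x)}-\eta\sum_{k'<k}\pi_{k'}\big[\ip{h_{k'}}{h_k(x)}\,\rho'(P_{k'})\,\cl(Q_{k'})\big],\\
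Q_k(x)&=\ip{\theta^1}{a_k(x)}-\eta\sum_{k'<k}\pi_{k'}\big[\ip{a_{k'}}{a_k(x)}\,\rho(P_{k'})\big].
\end{aligned}
\end{equation}
Define states $b^0$, $F^0(z)$ and $F^l(z,\theta)$, for $l\in[L]$, slot by slot:
\[
\begin{array}{c|c|c|c}
\text{slot}&b^0&F^0(z)&F^l(z,\theta)\\\hline
w_{c,k}&e_c&-\eta_{\mathrm{out}}\sum_{k'<k}\pi_{k'}[\partial_c\ell(y_{k'})h_{L,k'}]&0\\
h_{l',k}(x)&e_x&-\eta_{\mathrm{in}}\sum_{k'<k}\pi_{k'}[\ip x\cdot\,a_{0,k'}]&\mathbf 1_{l\le l'}\,\phi_k\,\rho(P_k(x))\\
a_{l',k}(x)&0&\sum_c\partial_c\ell_x(y_k(x))\,w_{c,k}&\mathbf 1_{l>l'}\,\psi_k\,\rho'(P_k(x))\,Q_k(x)
\end{array}
\]
For a state $b$ and a finite signed measure $\mu$ on $[L]\times\R^{2D}$ with finite moments, consider
\begin{equation}\label{eq:fix}
z=b+F^0(z)+\int F^l(z,\theta)\,\mu(dl,d\theta).
\end{equation}
This is an explicit recursion. For each $k$ in turn, it determines the $w_{c,k}$, then $h_{0,k},\dots,h_{L,k}$, and then $a_{L,k},\dots,a_{0,k}$. We call these $3(K+1)$ groups of slots the \emph{stages}.

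The ResNet is the solution for $b=b^0$ and $\mu=\hat\mu:=N^{-1}\sum_j\delta_{(l(j),\theta_j)}$. For layer weights $\tau_l\ge0$ with $\sum_l\tau_l\le2$, the \emph{mean-field model} is the solution for $\mu=\bar\mu_\tau:=\sum_l\tau_l\,\delta_l\otimes\mathsf g$. Let $Y^L$ be its logits for $\tau^L:=(1/L,\dots,1/L)$ and $b=b^0$, with embeddings whose Gram matrix is $G_\infty$. This is the Euler scheme for the Gaussian mean ODE of \cite{CCM2}. We show below that $Y^L$ does not depend on the choice of these embeddings, and that $Y:=\lim_LY^L$ exists.

\subsection{Statement of the Main Theorems}
Let $R_*$ be the constant of Lemma~\ref{lem:apriori}, and let $\bar y$ be $y$ with each entry projected onto $[-R_*,R_*]$. This cap is not used in training. Define
\[
\Risk(L,M,D):=\E\varphi(\bar y),\qquad\Risk_\infty:=\varphi(Y).
\]
All results are under Assumptions~\ref{as:rho} and~\ref{as:loss}, and for shapes satisfying
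\begin{equation}\label{eq:vocab}
D\ge\log(|\mathcal X|+V).
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
There are coefficients $\gamma_{n_1n_2n_3}$, independent of the shape and smooth in the learning rates, such that, for every $n\ge1$,
\[
\bigg|\Risk(L,M,D)-\Risk_\infty-\sum_{1\le n_1+n_2+n_3<n}\gamma_{n_1n_2n_3}\Big(\frac1L\Big)^{n_1}\Big(\frac D{LM}\Big)^{n_2}\Big(\frac1D\Big)^{n_3}\bigg|\le C_n\varepsilon^n.
\]
The coefficients in this sum are bounded by $C_n$. If $D\le LM$, then $\mathbb P(\bar y\ne y)\le Ce^{-\sqrt D/2}$.
\end{theorem}

We abbreviate $(\gamma_L,\gamma_M,\gamma_D):=(\gamma_{100},\gamma_{010},\gamma_{001})$.

\begin{theorem}[Scaling law]\label{thm:third}\leavevmode
\begin{enumerate}
\item If $L\asymp M\asymp D$, then $|\Risk-\Risk_\infty|\lesssim P^{-1/3}$.
\item Fix a task with $\gamma_L,\gamma_M,\gamma_D>0$. Along every sequence of shapes with $\varepsilon\to0$, we have $\Risk-\Risk_\infty\gtrsim P^{-1/3}$, and this order is attained if and only if $D\asymp P^{1/3}\lesssim L$. If $M/D=\mathsf r$ is fixed and $\bar\gamma:=\gamma_L+\gamma_M/\mathsf r$, then
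\[
\Risk-\Risk_\infty\ge(3+o(1))\Big(\frac{\mathsf r\,\bar\gamma\,\gamma_D^2}{2P}\Big)^{1/3},
\]
with asymptotic equality if and only if $D/L\to\gamma_D/(2\bar\gamma)$.
\item There is a task, whose test loss equals its training loss, with $\gamma_L,\gamma_M,\gamma_D>0$.
\item If $\nabla\varphi(Y)=0$, then $\gamma_L=\gamma_M=0$ and $|\Risk-\Risk_\infty|\le C(L^{-2}+\alpha^2+D^{-1})$.
\end{enumerate}
\end{theorem}

Part 4 applies to the Kullback--Leibler divergence from the limiting prediction at any step and sample. The squared Fisher--Rao distance is at most four times this divergence. Hence, for Gaussian initialisation, the capped outputs converge in this distance at the root mean square rate $L^{-1}+D/(LM)+D^{-1/2}$, uniformly in $V$. This is the joint limit discussed informally in \cite{GR}.

\begin{corollary}[Extrapolation]\label{cor:extra}
Let $\Risk(s):=\Risk(s,s,s)$ and $\Risk(\infty):=\Risk_\infty$. For $n\ge1$ and sizes $\log|\mathcal A|\le s\le S\le\infty$,
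\[
\Big|\Risk(S)-\sum_{i=1}^n\lambda_i\,\Risk(is)\Big|\le C_ns^{-n},\qquad\lambda_i:=\prod_{i'\in[n]\setminus\{i\}}\frac{s/S-1/i'}{1/i-1/i'}.
\]
If each $\Risk(is)$ is replaced by an average over $s^{2n}$ independent runs, the root mean square error is $\mathcal O(\delta)$ with $\delta:=s^{-n}$. These runs use $\mathcal O(\delta^{-2-3/n})$ residual parameters in total.
\end{corollary}

For a fixed task, the $P^{-1/3}$ term of a network with $P$ parameters can thus be resolved with a total budget of $P^{2/3+o(1)}$. The corollary also applies to a single logit, for which the rate $P^{-1/5}$ would require $\delta^{-5}$ parameters.

\subsection{Sketch Proof}
\paragraph{An approximate trajectory.} We condition on the embeddings and expand the solution of \eqref{eq:fix} formally in $\nu:=\hat\mu-\bar\mu_{\tau^L}$. The forest structure shows that the term of order $m$ has size $\alpha^{m/2}$, both in norm and when tested against the weights of any neuron. The truncated series therefore solves the training equations up to an arbitrarily high power of $\alpha$.

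\paragraph{Stability.} A H\"older stability estimate with any fixed exponent then suffices to compare this series with the ResNet. We never differentiate the true dynamics, and so need neither clipping nor a leave-one-out argument.

\paragraph{Embeddings and depth.} The coefficients are functions of $G$ and $\tau$. Their derivatives in $G$ are absolutely summable, so we can expand about $G_\infty$ entry by entry, even when $V\gg D$. Their derivatives in $\tau$ are bounded, and they ignore layers of weight zero. These two properties alone force an expansion in $1/L$.

\paragraph{Proof Layout.} Section~\ref{sec:stab} proves stability, and Section~\ref{sec:mc} gives the expansion in the number of neurons. Section~\ref{sec:proof} concludes, using a lemma on layer weights from Appendix~\ref{app:depth}.

\section{How Small Errors Propagate over Training}\label{sec:stab}
In this section and the next, $D\le N$, and we condition on embeddings in the event
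\[
\mathcal E^W:=\Big\{\max_{u\in\mathcal A}|e_u|\le3\Big\}.
\]
By Gaussian concentration and \eqref{eq:vocab}, its complement has probability at most $|\mathcal A|e^{-2D}\le e^{-D}$.

\subsection{Growth Estimates}
For $\Phi,\Psi\in\R^{D\times N}$ with columns $\phi_j,\psi_j$, define the strictly lower triangular matrix
\[
T(\Phi,\Psi)_{jj'}:=N^{-1}\ip{\psi_j}{\phi_{j'}}\,\mathbf 1_{l(j')<l(j)}.
\]
We write $\Phi_k,\Psi_k$ for the parameters of the ResNet at step $k$.

\begin{lemma}\label{lem:res}
There is an event $\Eop$, determined by $(\theta_j)$ and of probability at least $1-Ce^{-\sqrt N/2}$, on which $\|\Phi_0\|\vee\|\Psi_0\|\le3\sqrt N$ and the following holds. If $\|\Phi-\Phi_0\|_F\vee\|\Psi-\Psi_0\|_F\le B\sqrt N$, and $\mathsf d$ is diagonal with $\|\mathsf d\|\le B$, then $T=T(\Phi,\Psi)$ satisfies
\[
\|T\|+\|(\Id-T\mathsf d)^{-1}\|+\|(\Id-T^\top\mathsf d)^{-1}\|\le C_B.
\]
\end{lemma}
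\begin{proof}
A standard Gaussian $D\times N$ matrix has norm larger than $\sqrt D+\sqrt N+t$ with probability at most $e^{-t^2/2}$. This gives the bounds on $\Phi_0,\Psi_0$. Let $T^0:=T(\Phi_0,\Psi_0)$, and condition on $\Psi_0$ with $\|\Psi_0\|\le3\sqrt N$. For unit vectors $v,v'$ supported on an interval $J\subseteq[N]$,
\[
v^\top T^0v'=\frac1N\sum_{j'}v'_{j'}\Big\langle\sum_{j:\,l(j)>l(j')}v_j\psi_{j,0},\ \phi_{j',0}\Big\rangle
\]
is a centred Gaussian of variance at most $9/N$. Take a union bound over two $\frac14$-nets of size $9^{|J|}$, and over all intervals. Outside an event of probability $2N^2e^{-\sqrt N}$, every diagonal block then satisfies $\|T^0_{JJ}\|\le C(\sqrt{|J|/N}+N^{-1/4})$. These bounds define $\Eop$.

Give neuron $j$ the mass $1+|\phi_j-\phi_{j,0}|^2+|\psi_j-\psi_{j,0}|^2$, and let $\mathfrak m(J)$ be the mass of $J$. The total mass is at most $(1+2B^2)N$. Deleting entries does not increase the Frobenius norm, so
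\[
\|(T-T^0)_{JJ}\|_F\le N^{-1}(\|\Phi\|+\|\Psi_0\|)\sqrt{\mathfrak m(J)},\qquad\|T_{JJ}\|\le C_B\big(\sqrt{\mathfrak m(J)/N}+N^{-1/4}\big).
\]
Taking $J=[N]$ bounds $\|T\|$. Next, split $[N]$ greedily into at most $C_B$ intervals, each of which is a singleton or has mass at most $c_BN$. For small $c_B$ and $N\ge C_B$, each has $B\|T_{JJ}\|\le\frac12$, since $T_{JJ}=0$ for a singleton. For smaller $N$, use singletons only. The two matrices to be inverted are block triangular, with boundedly many bounded blocks, and their diagonal blocks have inverses of norm at most $2$. Block substitution completes the proof.
\end{proof}

\begin{lemma}[A priori bound]\label{lem:apriori}
There is a constant $R_*$ which bounds all $|z_\beta|$ and all logits, in absolute value, for the following models:
\begin{enumerate}
\item the ResNet on $\Eop$, where also $\|\Phi_k-\Phi_0\|_F\vee\|\Psi_k-\Psi_0\|_F\le R_*\sqrt N$;
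\item the mean-field model in any dimension, for any $\tau$ and any $b$ with $\max_\beta|b_\beta|\le4$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k$. Suppose that the two Frobenius norms are $\mathcal O(\sqrt N)$ and that all $|h_{0,k}(x)|$ and $|w_{c,k}|$ are $\mathcal O(1)$. Fix $x$ and drop $k$. The features $p,q\in\R^N$ satisfy
\[
p=\Psi^\top h_0+T\rho(p),\qquad q=\Phi^\top a_L+T^\top\mathrm{diag}(\rho'(p))\,q.
\]
Write $\rho(p_j)=\rho(0)+\mathsf d_jp_j$ with $|\mathsf d_j|\le\|\rho'\|_\infty$. Lemma~\ref{lem:res} gives $|p|\le C\sqrt N$, and so $|h_l|\le|h_0|+N^{-1}\|\Phi\||\rho(p)|\le C$. The logits are therefore bounded, and \eqref{eq:regular} with $r=1$ bounds $|a_L|$. The second equation then gives $|q|\le C\sqrt N$ and $|a_l|\le C$. By \eqref{eq:update},
\[
\|\Phi_{k+1}-\Phi_k\|_F\le\eta\,\pi_k\big[\max_l|a_l|\,|\rho(p)|\big]\le C\sqrt N.
\]
The other three updates are bounded in the same way, which closes the induction.

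For the mean-field model, let $o_k:=1+\|\phi_k-\theta^1\|_{L^2(\mathsf g)}+\|\psi_k-\theta^2\|_{L^2(\mathsf g)}$, maximised over the layers. Bessel's inequality gives $|\E[\theta^iX]|\le\|X\|_{L^2}$ for scalar $X$. Hence $\|P_k\|_{L^2}\le o_k|h_k|$, $\|Q_k\|_{L^2}\le o_k|a_k|$, and
\[
|\E[\phi_k\rho(P_k)]|\le Co_k^2(1+|h_k|),\qquad|\E[\psi_k\rho'(P_k)Q_k]|\le Co_k^2|a_k|.
\]
Since $\sum_l\tau_l\le2$, the discrete Gr\"onwall inequality replaces Lemma~\ref{lem:res} in the same induction.
\end{proof}

\paragraph{Cutting off the losses.} Choose $\chi\in C_c^\infty(\R)$ equal to the identity on $[-R_*-1,R_*+1]$, acting entrywise. From now on, we replace $\ell_x$ by $\ell_x\circ\chi$ and $\varphi$ by $\varphi\circ\chi-\varphi(0)$. Neither model in Lemma~\ref{lem:apriori} changes. Now $\varphi$ is bounded, and \eqref{eq:regular} holds with $R=\infty$.

\subsection{Stability}
Write $X=\mathcal O_*(\delta)$ if $\||X|\|_{L^{\mathfrak p}}\le C_{\mathfrak p}\delta$ for every $\mathfrak p<\infty$, uniformly in all indices of $X$.

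\begin{proposition}\label{prop:stab}
Let $\delta\le1$, and let $\tilde z$ be a random state with the following properties.
\begin{enumerate}
\item[(S1)] Its slots, and the features $\tilde p_{j,k}(x),\tilde q_{j,k}(x)$ of neuron $j$ trained along $\tilde z$, are $\mathcal O_*(1)$.
\item[(S2)] It solves \eqref{eq:fix}, with $b=b^0$ and $\mu=\hat\mu$, up to additive errors. These are $\mathcal O_*(\delta)$ in the slots $w_{c,k}$, and are equal to
\[
v+\frac1N\sum_{l(j)\le l}(s_j\theta_j^1+v_j),\qquad v'+\frac1N\sum_{l(j)>l}(s'_j\theta_j^2+v'_j)
\]
in the slots $h_{l,k}(x)$ and $a_{l,k}(x)$, respectively. The scalars $s_j,s_j'$ and vectors $v,v',v_j,v_j'$ are $\mathcal O_*(\delta)$, and may depend on $(k,x)$ but not on $l$.
\end{enumerate}
Then every logit satisfies $\E[\mathbf 1_{\Eop}|y_k(x)_c-\tilde y_k(x)_c|]\le C\delta^\kappa$, where $\kappa\in(0,1]$ depends only on $K$.
\end{proposition}
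\begin{proof}
All variables are multiplied by $\mathbf 1_{\Eop}$. Call $X\ge0$ \emph{bounded} if $X=\mathcal O_*(1)$, and \emph{small} if also $\E X\le C\delta^\kappa$. The square root of a small variable is small, with $\kappa$ halved. So is its product with a bounded variable $X'$, since $\E XX'\le(\E X)^{1/2}(\E XX'^2)^{1/2}$. Both classes are preserved by sums with deterministic weights of bounded total mass. The number of halvings below depends only on $K$.

By (S1) and \eqref{eq:update}, $\|\tilde\Phi_k-\Phi_0\|_F/\sqrt N$ and $\|\tilde\Psi_k-\Psi_0\|_F/\sqrt N$ are bounded. Then (S2) and the bounds on $\|\Phi_0\|,\|\Psi_0\|$ show that $\max_l|\tilde h_{l,k}(x)|$ and $\max_l|\tilde a_{l,k}(x)|$ are bounded.

Let $\Delta$ denote a quantity of the ResNet minus its counterpart along $\tilde z$. Suppose inductively that $\|\Delta\Phi_k\|_F/\sqrt N$, $\|\Delta\Psi_k\|_F/\sqrt N$, $|\Delta h_{0,k}(x)|$ and $|\Delta w_{c,k}|$ are small, as they are at $k=0$. Fix $x$ and drop $k$.

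\emph{The forward pass.} Write $\rho(p_j)-\rho(\tilde p_j)=\mathsf d_j\Delta p_j$, and set $r_j:=\Delta\phi_j\,\rho(\tilde p_j)+s_j(\phi_j-\theta_j^1)-v_j$. Then
\[
\Delta h_l=\Delta h_0+\frac1N\sum_{l(j)\le l}\big(\phi_j(\mathsf d_j\Delta p_j-s_j)+r_j\big),
\]
and $N^{-1}\sum_j|r_j|$ is small by the Cauchy--Schwarz inequality. Substitute this into
\[
\Delta p_j=\ip{\psi_j}{\Delta h_{l(j)-1}}+\ip{\Delta\psi_j}{\tilde h_{l(j)-1}}
\]
to obtain $\Delta p=T(\mathsf d\Delta p-s)+\varrho$, where
\[
|\varrho|\le\|\Psi\|\Big(|\Delta h_0|+\frac1N\sum_j|r_j|\Big)+\|\Delta\Psi\|_F\max_l|\tilde h_l|.
\]
By Lemmas~\ref{lem:res} and~\ref{lem:apriori}, $|\Delta p|/\sqrt N$ is small. Hence so are $\max_l|\Delta h_l|$ and each $|\Delta y_c|$.

\emph{The backward pass.} The suprema in \eqref{eq:regular}, for $r=1,2$, are deterministic summable weights. Thus $|\Delta a_L|$ is small. The preceding argument now applies with $T^\top$, with $\mathsf d_j=\rho'(p_j)$, and with the additional source $s''_j:=(\rho'(p_j)-\rho'(\tilde p_j))\tilde q_j$. Since $\rho'$ is bounded and Lipschitz,
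\begin{equation}\label{eq:holder}
\frac{|s''|^2}N\le\frac CN\sum_j|\Delta p_j|\,\tilde q_j^2\le C\,\frac{|\Delta p|}{\sqrt N}\Big(\frac1N\sum_j\tilde q_j^4\Big)^{1/2},
\end{equation}
which is small. Therefore $|\Delta q|/\sqrt N$ and $\max_l|\Delta a_l|$ are small.

\emph{The updates.} The difference of the two updates of $\psi_j$ is $-\eta$ times the batch average of
\[
h\,\rho'(p_j)\big(\cl(q_j)-\cl(\tilde q_j)\big)+h\big(\rho'(p_j)-\rho'(\tilde p_j)\big)\cl(\tilde q_j)+\Delta h\,\rho'(\tilde p_j)\cl(\tilde q_j),
\]
where $h=h_{l(j)-1}$. Each term has a small root mean square over $j$, the second as in \eqref{eq:holder}. The same is true of the two terms $a(\rho(p_j)-\rho(\tilde p_j))+\Delta a\,\rho(\tilde p_j)$ for $\phi_j$. Finally, $|\Delta h_{0,k+1}|$ and $|\Delta w_{c,k+1}|$ are small by (S2) and the formula for $F^0$. This closes the induction.
\end{proof}

\section{The Monte Carlo Error to All Orders}\label{sec:mc}
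\subsection{Tame Arrays}
We first introduce a notion of smoothness that does not depend on the number of variables. Let $U$ be a closed convex set with non-empty interior in a finite-dimensional coordinate space. The coordinates of a symmetric matrix are its entries on and above the diagonal. We consider functions on $U$ whose derivatives extend continuously to the boundary and grow at most polynomially. By convexity, Taylor's formula and the chain rule hold up to the boundary.

A \emph{moment profile} is a sequence $\mathbf B=(B_n)$ of positive numbers. Let $[f]_{\mathfrak p,\mathbf B}$ be the supremum of $\|f(X)\|_{L^{\mathfrak p}}$ over all $U$-valued random vectors with $\max_i\|X_i\|_{L^n}\le B_n$ for every $n$. An array of functions $(f_{\beta\beta'})$ is \emph{tame} if, for every $r\ge0$, $\mathfrak p$ and $\mathbf B$,
\begin{equation}\label{eq:tame}
\max_\beta\sum_{\beta'}\sum_{i_1,\dots,i_r}[\partial_{i_1}\cdots\partial_{i_r}f_{\beta\beta'}]_{\mathfrak p,\mathbf B}\le C_{r,\mathfrak p,\mathbf B},
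\end{equation}
with constants independent of the sizes of the index sets. A vector is an array with one column. If the coordinates are bounded by a constant on $U$, the bracket is just $\sup_U|\cdot|$ for large $\mathbf B$.

Our arrays also depend on \emph{parameters}, namely the $\tau_l$ and the learning rates. We require \eqref{eq:tame} for each mixed partial derivative in the parameters as well, with a constant that depends only on its order. These derivatives are not summed over $l$.

\begin{lemma}\label{lem:tame}
Tameness is preserved by the following operations.
\begin{enumerate}
\item Sums, tensor and matrix products, the averages $\pi_k[\cdot]$ and $\sum_l\tau_l$, and differentiation, with the index of the derivative added to the column index.
\item Composition $f\circ g$, where $g$ is a tame vector with values in the domain of $f$.
\item The Gaussian average $\Gamma\mapsto\E f(\Gamma,\xi^1,\dots,\xi^m)$, for $\Gamma\succeq0$ and independent $\xi^s\sim\mathcal N(0,\Gamma)$.
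\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from the Leibniz rule and H\"older's inequality. A parameter derivative of order $r$ falls on at most $r$ of the weights in $\sum_l\tau_l$.

For part 2, $g(X)$ has a moment profile determined by that of $X$. After summation, each term of the Fa\`a di Bruno formula is at most
\[
\sum_{\beta',j_1,\dots,j_m}[\partial_{j_1}\cdots\partial_{j_m}f_{\beta\beta'}]\ \prod_{t=1}^m\max_j\sum_{\mathbf i_t}[\partial_{\mathbf i_t}g_j],
\]
with suitable exponents and profiles, and with any parameter derivatives distributed over the factors.

For part 3, the Gaussian heat equation shows that $\partial_{\Gamma_{\beta\beta'}}$ acts under the expectation as
\[
\partial_{\Gamma_{\beta\beta'}}+2^{-\mathbf 1_{\beta=\beta'}}\sum_s\partial_{\xi^s_\beta}\partial_{\xi^s_{\beta'}}.
\]
This formula extends continuously to singular $\Gamma$. A moment profile for a random $\Gamma$ determines one for $(\Gamma,\xi)$, so Jensen's inequality gives \eqref{eq:tame}.
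\end{proof}

Let $\xi:=(\ip{\theta^i}{z_\beta})_{i,\beta}$. By \eqref{eq:PQ} and induction on $k$, the features are tame functions of $(\Gamma(z),\xi)$. Expanding $\phi_k$ and $\psi_k$ by their updates, and using \eqref{eq:regular}, gives
\begin{equation}\label{eq:F}
F^0(z)=c^0(\Gamma(z))\,z,\qquad F^l_\beta(z,\theta)=\sum_{i=1}^2c^l_{\beta i}(\Gamma(z),\xi)\,\theta^i+\sum_{\beta'}c^l_{\beta\beta'}(\Gamma(z),\xi)\,z_{\beta'}.
\end{equation}
The arrays $c^l$ are tame, uniformly in $l$, and do not depend on $D$.

\begin{lemma}[The mean-field model]\label{lem:mf}
There is a tame matrix $\mathsf S(\mathsf G)$ on $\{\mathsf G\succeq0:\max_\beta\mathsf G_{\beta\beta}\le16\}$, independent of $D$, such that \eqref{eq:fix} with $\mu=\bar\mu_\tau$ and $\max_\beta|b_\beta|\le4$ has the solution $z=\mathsf S(\Gamma(b))\,b$.
\end{lemma}
\begin{proof}
Gaussian integration by parts turns the equation into $z=b+A(\Gamma(z))z$, where
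\[
A_{\beta\beta'}:=c^0_{\beta\beta'}+\sum_l\tau_l\,\E\Big[c^l_{\beta\beta'}+\sum_i\partial_{\xi^i_{\beta'}}c^l_{\beta i}\Big]
\]
is tame by Lemma~\ref{lem:tame}. Row $\beta$ of $A$ involves only slots computed before $\beta$. Hence
\begin{equation}\label{eq:S}
\mathsf S=\Id+A(\mathsf S\mathsf G\mathsf S^\top)\,\mathsf S
\end{equation}
defines a smooth $\mathsf S$ row by row, and $\mathsf S(\Gamma(b))b$ is the solution.

The feature $P_k$ depends on $\theta^1$ only through its inner products with the $a_{k'}$, $k'<k$. Likewise, $(P_k,Q_k)$ depends on $\theta^2$ only through its inner products with the $h_{k'}$, $k'\le k$. Thus $A_{\beta\beta'}=0$ unless $\beta'$ lies in a strictly earlier stage than $\beta$, and $\mathsf S=\sum_{i<3(K+1)}A^i$. Every admissible $\mathsf G$ is a Gram matrix, so Lemma~\ref{lem:apriori} bounds the entries of $\mathsf S\mathsf G\mathsf S^\top$. This proves \eqref{eq:tame} without derivatives.

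We proceed by induction on the total order of differentiation. Fix a parameter derivative $\partial$ and a number $r$ of derivatives in $\mathsf G$, and set
\[
X_\beta:=\sum_{\beta',i_1,\dots,i_r}\sup_{\mathsf G}|\partial\,\partial_{i_1}\cdots\partial_{i_r}\mathsf S_{\beta\beta'}|.
\]
Differentiate \eqref{eq:S}. The highest derivatives of $\mathsf S$ occur linearly, and all other terms are bounded by the induction hypothesis. Row $\beta$ depends on its own stage only through the summands with weights $\tau_l$. Each of these reads at most one earlier slot $\beta(l)$ of that stage, namely $h_{l-1,k}(x)$ or $a_{l,k}(x)$. Therefore
\[
X_\beta\le C+C\max_{\beta'\text{ in an earlier stage}}X_{\beta'}+C\sum_{l:\ \beta(l)\text{ precedes }\beta}\tau_lX_{\beta(l)}.
\]
The discrete Gr\"onwall inequality within each stage, and induction over the stages, give $X_\beta\le C$.
\end{proof}

\subsection{The Response to Additional Neurons}
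Fix $\omega_s=(l_s,\theta_s)\in[L]\times\R^{2D}$ for $s\in[m]$. Let $z$ solve \eqref{eq:fix} with $b=b^0$ and $\mu=\bar\mu_\tau+\sum_st_s\delta_{\omega_s}$. For $S\subseteq[m]$, write $\partial_S:=\prod_{s\in S}\partial_{t_s}$, evaluated at $t=0$.

A \emph{forest polynomial} on $S$ is a sum of boundedly many terms of the form
\[
f\big(G,(\ip{\theta^i_s}{e_u})_{s\in S,\,i,\,u}\big)\prod_{\{s,s'\}\in\mathfrak F}\ip{\theta_s^{i}}{\theta_{s'}^{i'}}.
\]
Here $\mathfrak F$ is a forest with vertex set $S$, and the types $i,i'\in\{1,2\}$ may vary from edge to edge. The array $f$ is tame, uniformly in $(l_s)$, and does not depend on $D$. Its first argument ranges over
\[
U_{\mathcal A}:=\{G\succeq0:\max_uG_{uu}\le9\}.
\]
A \emph{forest vector} on $S$ is a family $\sum_uC_{\beta u}e_u+\sum_{s\in S,i}C_{\beta,si}\theta_s^i$ whose array $C$ is a forest polynomial on $S$.

\begin{lemma}[Forest structure]\label{lem:forest}
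The derivative $\partial_Sz$ is a forest vector on $S$, and $\partial_S\varphi(y)$ is a forest polynomial on $S$.
\end{lemma}
\begin{proof}
We use two rules, in which the coefficients remain tame by Lemma~\ref{lem:tame}.
\begin{enumerate}
\item[(a)] The inner product of forest vectors on disjoint sets is a forest polynomial on their union. Indeed, each term adds at most one edge between two disjoint forests.
\item[(b)] A product of forest polynomials is a forest polynomial if their vertex sets are disjoint apart from at most one common vertex.
\end{enumerate}
For $S=\emptyset$, the claim follows from Lemma~\ref{lem:mf}. For small $t$, the same lemma gives
\[
z=\mathsf S(\Gamma(b))\,b,\qquad b:=b^0+\sum_st_sF^{l_s}(z,\theta_s).
\]
Suppose that $\partial_{S'}z$ and $\partial_{S'}b$ are forest vectors for all $S'\subsetneq S$. We have
\[
\partial_Sb=\sum_{s\in S}\partial_{S\setminus\{s\}}F^{l_s}(z,\theta_s).
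\]
Let $S'\subseteq S\setminus\{s\}$. By the Leibniz rule and (a), $\partial_{S'}\Gamma(z)$ is a forest polynomial on $S'$, and $\partial_{S'}\ip{\theta_s^i}{z_\beta}$ is one on $S'\cup\{s\}$. Apply the Fa\`a di Bruno formula to \eqref{eq:F}. Each term contains a tame derivative of $c^{l_s}$ at $t=0$, a product of these polynomials over disjoint sets $S'$, and either $\theta_s^i$ or a derivative of $z$ on a further disjoint set. By (b), $\partial_Sb$ is a forest vector.

The same expansion of $\partial_S[\mathsf S(\Gamma(b))b]$ now shows that $\partial_Sz$ is a forest vector. Finally, $\varphi(y)$ is a tame function of $\Gamma(z)$, so (a) and (b) give the second claim.
\end{proof}

\subsection{Counting Powers of the Embedding Dimension}
For a partition $\mathcal Q$ of $[m]$, let $\E_{\mathcal Q}$ be the expectation under which the $\theta_s$ are equal within each block, and independent with law $\mathsf g$ across blocks.

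\begin{lemma}\label{lem:wick}
If $\mathsf k$ is a forest polynomial on $[m]$, then $\E_{\mathcal Q}\mathsf k=\sum_{r=0}^{m-|\mathcal Q|}D^rf_r(G)$, where the $f_r$ are tame and do not depend on $D$.
\end{lemma}
\begin{proof}
Consider a single term, and write each edge as a sum over a coordinate $d\in[D]$. Apply Gaussian integration by parts to all the factors $\theta^i_{s,d}$. Each factor is either paired with another of the same block and type, which forces their coordinates to agree, or is replaced by the operator $\sum_ue_{u,d}\partial_u$ acting on $f$. Here $\partial_u$ differentiates in the inner product of $e_u$ with the Gaussian vector of that block and type.

The pairings join the edges into open paths and closed loops. Summing over the coordinates gives a factor $D$ for each loop and an operator $\sum_{u,u'}G_{uu'}\partial_u\partial_{u'}$ for each path. The remaining Gaussian average is tame by Lemma~\ref{lem:tame}, and does not involve $D$.

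It remains to count the loops. Let $\mathfrak H$ be the multigraph obtained from $\mathfrak F$ by identifying the vertices in each block. The loops are edge-disjoint closed trails of $\mathfrak H$, and so are linearly independent in its cycle space over $\mathbb F_2$. If $\mathfrak F$ has $\mathfrak c$ components, then $\mathfrak H$ has $m-\mathfrak c$ edges, $|\mathcal Q|$ vertices and at most $\mathfrak c$ components. Its cycle space therefore has dimension at most $(m-\mathfrak c)-|\mathcal Q|+\mathfrak c=m-|\mathcal Q|$.
\end{proof}

\begin{lemma}\label{lem:V}
Let $m\ge1$, let $\mathsf k(\omega_1,\dots,\omega_m)$ be a forest polynomial, and let $\nu=\hat\mu-\bar\mu_{\tau^L}$. There are tame functions $f_{b,r}(\tau,G)$, independent of $M$ and $D$, such that
\[
\E\int\mathsf k\,d\nu^{\otimes m}=\sum_{m/2\le b<m}\ \sum_{r=0}^b\frac{D^r}{N^b}f_{b,r}(\tau^L,G)=\mathcal O(\alpha^{m/2}).
\]
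The bound $\mathcal O(\alpha^{m/2})$ also holds for a forest polynomial on $\{0,\dots,m\}$, when $\omega_0$ is set equal to one of the $N$ neurons of the ResNet and the other arguments are integrated against $\nu$.
\end{lemma}
\begin{proof}
At $\tau=\tau^L$, we have
\begin{equation}\label{eq:cum}
\E\int\mathsf k\,d\nu^{\otimes m}=\sum_{\mathcal P}N^{|\mathcal P|-m}\sum_{(l_B)\in[L]^{\mathcal P}}\ \prod_{B\in\mathcal P}\tau_{l_B}\sum_{\mathcal Q\le\mathcal P}\mathsf m(\mathcal Q,\mathcal P)\,\E_{\mathcal Q}\mathsf k.
\end{equation}
Here $\mathcal P$ runs over the partitions of $[m]$ without singletons, $l_s=l_B$ for $s\in B$, and $\mathcal Q$ runs over the refinements of $\mathcal P$. If $\mathcal Q$ splits $B$ into $n_B$ blocks, then $\mathsf m(\mathcal Q,\mathcal P)=\prod_B(-1)^{n_B-1}(n_B-1)!$.

For a product kernel $\prod_sg_s(\omega_s)$, this is the moment--cumulant formula. Indeed, the variables $\int g_s\,d\nu$ are centred. By independence of the neurons, their joint cumulant over a set $B$ with $|B|\ge2$ is $N^{1-|B|}\sum_l\tau_l$ times that of $(g_s(l,\theta))_{s\in B}$ under $\mathsf g$. Both sides of \eqref{eq:cum} integrate $\mathsf k$ against signed measures with finite moments, so the identity extends to our kernels.

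Put $b=m-|\mathcal P|\ge m/2$. By Lemma~\ref{lem:wick}, the degree in $D$ is at most $m-|\mathcal Q|\le b$. We define $f_{b,r}$, for every $\tau$, as the coefficient of $D^rN^{-b}$ on the right of \eqref{eq:cum}. The bound follows from $D^rN^{-b}\le\alpha^b$.

For the last claim, the block containing $0$ may be a singleton, and its layer is fixed rather than averaged. It still contributes $N^{1-|B|}$. Now $b=m+1-|\mathcal P|\ge m/2$, and the degree in $D$ is again at most $b$.
\end{proof}

\subsection{Expansion in the Number of Neurons}
Call a function of $\tau$, defined for every $L$, \emph{consistent} if it is unchanged when a zero coordinate of $\tau$ is deleted.

\begin{proposition}\label{prop:cond}
There are tame, consistent functions $\mathsf c_{b,r}(\tau,G)$, independent of $M$ and $D$, such that, for every $n\ge1$, on $\mathcal E^W$,
\[
\E[\varphi(\bar y)\mid(e_u)]=\sum_{0\le r\le b<n}\frac{D^r}{N^b}\,\mathsf c_{b,r}(\tau^L,G)+\mathcal O(\alpha^n).
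\]
The function $\mathsf c_{0,0}$ is the value of $\varphi$ in the mean-field model.
\end{proposition}
\begin{proof}
\emph{Step 1: The Taylor coefficients.} Let $z(t)$ solve \eqref{eq:fix} with $b=b^0$ and $\mu=\mu_t:=\bar\mu_{\tau^L}+t\nu$. It is smooth in $t$. The $m$-th Taylor coefficients of $z(t)$ and $\varphi(y(t))$ at zero are
\[
z^{(m)}=\frac1{m!}\int\partial_{[m]}z\,d\nu^{\otimes m},\qquad\varphi^{(m)}=\frac1{m!}\int\partial_{[m]}\varphi(y)\,d\nu^{\otimes m}.
\]
To see this, differentiate the recursion for $\mu=\bar\mu_\tau+\sum_st_s\nu_s$ once in each $t_s$. The resulting recursion is multilinear in the $\nu_s$, and its kernels grow polynomially. Induction and Fubini's theorem express its solution as the integral of the solution for point masses. Then take every $\nu_s=\nu$.

Let $m,\mathfrak p\ge1$ be integers. By Lemma~\ref{lem:forest} and rules (a) and (b), $|z_\beta^{(m)}|^{2\mathfrak p}$ is the integral of a forest polynomial against $\nu^{\otimes2\mathfrak pm}$. So is $\ip{\theta_j^i}{z^{(m)}_\beta}^{2\mathfrak p}$, with one further vertex fixed at neuron $j$. Lemma~\ref{lem:V} gives
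\begin{equation}\label{eq:size}
z_\beta^{(m)}=\mathcal O_*(\alpha^{m/2}),\qquad\ip{\theta_j^i}{z_\beta^{(m)}}=\mathcal O_*(\alpha^{m/2}).
\end{equation}
These bounds also hold for $m=0$, since $z^{(0)}$ is deterministic and bounded. The first implies the second with $\theta_j$ replaced by an independent $\theta'\sim\mathsf g$.

\emph{Step 2: The truncated series.} Fix an integer $\bar n\ge2n/\kappa$, and set $\tilde z(t):=\sum_{m\le\bar n}t^mz^{(m)}$. Let $\theta$ be either $\theta_j$ or $\theta'$. By \eqref{eq:size}, the $r$-th derivatives in $t$ of $\tilde z_\beta(t)$, of the entries of $\Gamma(\tilde z(t))$ and of $\ip{\theta^i}{\tilde z_\beta(t)}$ are $\mathcal O_*(\alpha^{r/2})$, uniformly in $t\in[0,1]$. The chain rule and \eqref{eq:tame} give the same bound for the absolute row sums of the $r$-th derivative of any tame array in these variables. In particular, $\tilde z(1)$ satisfies (S1).

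By \eqref{eq:F}, it also follows that $\partial_t^rF_\beta^0(\tilde z(t))=\mathcal O_*(\alpha^{r/2})$, and that
\begin{equation}\label{eq:dF}
\partial_t^rF_\beta^l(\tilde z(t),\theta)=s\,\theta^i+v,\qquad s,v=\mathcal O_*(\alpha^{r/2}).
\end{equation}
Here $i=1$ for a hidden state and $i=2$ for an adjoint variable. The layer of the slot enters only through the indicator in the definition of $F^l$.

\emph{Step 3: The error in the equation.} Let $\mathsf e(t)$ be the left side of \eqref{eq:fix} minus the right side, evaluated at $\tilde z(t)$ and $\mu_t$. Its derivatives up to order $\bar n$ vanish at zero, and $\partial_t^{\bar n+1}\tilde z=0$. Writing $\E'$ for the expectation over $\theta'$, Taylor's formula gives
\[
\mathsf e(1)=-\int_0^1\frac{(1-t)^{\bar n}}{\bar n!}\,\partial_t^{\bar n+1}\Big[F^0(\tilde z)+\frac1N\sum_j\Big(tF^{l(j)}(\tilde z,\theta_j)+(1-t)\E'F^{l(j)}(\tilde z,\theta')\Big)\Big]dt.
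\]
Only derivatives of $F^0$ and $F^l$ of order $\bar n$ or $\bar n+1$ occur. By \eqref{eq:dF} and the inequality $|\E'[s\theta'^i]|\le(\E's^2)^{1/2}$, the state $\tilde z(1)$ satisfies (S2) with $\delta=\alpha^{\bar n/2}$.

\emph{Step 4: Conclusion.} On $\Eop$, we have $\bar y=y$. The complement has probability $\mathcal O(N^{-n})=\mathcal O(\alpha^n)$, and $\varphi$ is bounded. Thus Proposition~\ref{prop:stab} and \eqref{eq:regular} give
\[
\E\varphi(\bar y)=\E\varphi(\tilde y(1))+\mathcal O(\alpha^n)=\sum_{m\le\bar n}\E\varphi^{(m)}+\mathcal O(\alpha^n).
\]
The second equality is Taylor's formula, with the remainder bounded by Step 2. Apply Lemma~\ref{lem:V} to each term with $m\ge1$, and discard the powers $b\ge n$. The coefficient $\mathsf c_{b,r}$ collects contributions from $m\le2b$ only, and so does not depend on $n$.

Finally, a layer of weight zero acts as the identity and receives no weight in \eqref{eq:cum}. Deleting it therefore leaves $\sum_rD^r\mathsf c_{b,r}(\tau,G)$ unchanged whenever $G$ is a Gram matrix in $\R^D$. This holds for all $D\ge|\mathcal A|$, so each coefficient is consistent.
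\end{proof}

\section{Proof of the Main Theorems}\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:main}}
Suppose first that $D\le N$. The bound on $\mathbb P(\bar y\ne y)$ follows from Lemmas~\ref{lem:res} and~\ref{lem:apriori}.

\emph{Step 1: Averaging over the embeddings.} We have $G=D^{-1}\sum_{d=1}^Dg_dg_d^\top$ with independent $g_d\sim\mathcal N(0,G_\infty)$, whose coordinates have variance at most one. Let $\Delta:=G-G_\infty$. By the moment--cumulant formula, the expectation of a product of $m$ entries of $\Delta$ is a polynomial in $1/D$, with bounded coefficients and no term of degree below $m/2$.

On $\mathcal E^W=\{G\in U_{\mathcal A}\}$, expand $\mathsf c_{b,r}$ about $G_\infty$ to order $2n-1$. By tameness and H\"older's inequality, the expected absolute remainder is at most
\[
\sum_{i_1,\dots,i_{2n}}\sup_{U_{\mathcal A}}|\partial_{i_1}\cdots\partial_{i_{2n}}\mathsf c_{b,r}|\ \E|\Delta_{i_1}\cdots\Delta_{i_{2n}}|\le CD^{-n}.
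\]
The Taylor polynomial is bounded in $L^2$, so removing the indicator of $\mathcal E^W$ costs $Ce^{-D/2}$. Hence
\[
\E[\mathbf 1_{\mathcal E^W}\mathsf c_{b,r}(\tau,G)]=\sum_{d<n}D^{-d}\,\mathsf c_{b,r,d}(\tau)+\mathcal O(D^{-n}),\qquad\mathsf c_{b,r,0}(\tau)=\mathsf c_{b,r}(\tau,G_\infty).
\]
Each $\mathsf c_{b,r,d}$ is a sum of derivatives of $\mathsf c_{b,r}$ at $G_\infty$, with bounded coefficients that do not depend on the parameters. It is therefore consistent, with bounded parameter derivatives of every order.

\emph{Step 2: Expanding in the depth.} Lemma~\ref{lem:depth} gives
\[
\mathsf c_{b,r,d}(\tau^L)=\sum_{i<n}\mathsf c_{b,r,d,i}\,L^{-i}+\mathcal O(L^{-n}).
\]
Applying the lemma with values in $C^m([0,\bar\eta]^3)$, for each $m$, shows that these coefficients are smooth in the learning rates. Taking $\varphi$ to be a logit shows that $Y^L$ has an expansion in $1/L$. In particular, $Y$ exists and $\mathsf c_{0,0,0,0}=\varphi(Y)$.

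\emph{Step 3: Collecting terms.} Proposition~\ref{prop:cond} now gives
\[
\Risk=\sum_{0\le r\le b<n}\ \sum_{d,i<n}\mathsf c_{b,r,d,i}\,L^{-i}\,\alpha^b\,D^{-(b-r+d)}+\mathcal O(\varepsilon^n).
\]
All exponents are non-negative because $r\le b$. Define $\gamma_{n_1n_2n_3}$ as the sum of the $\mathsf c_{n_2,r,d,n_1}$ with $n_2-r+d=n_3$. Monomials of total degree at least $n$ are $\mathcal O(\varepsilon^n)$, which proves the theorem for $D\le N$.

If $D>N$, then $\varepsilon>1$. The estimate holds because $\Risk-\Risk_\infty$ and the coefficients are bounded.\qed

\subsection{Proof of Theorem~\ref{thm:third} and Corollary~\ref{cor:extra}}
Part 1 of the theorem is the case $n=1$ of Theorem~\ref{thm:main}. In part 2, the case $n=2$ gives
\[
\Risk-\Risk_\infty=(1+o(1))\Big(\frac{\gamma_L}L+\frac{2\gamma_MD^2}P+\frac{\gamma_D}D\Big).
\]
One of the last two terms is at least of order $P^{-1/3}$, and all three are $\mathcal O(P^{-1/3})$ exactly when $D\asymp P^{1/3}\lesssim L$. If $M=\mathsf rD$, the bracket is $\bar\gamma/L+\gamma_D/(2D)+\gamma_D/(2D)$. These three terms have product $\mathsf r\bar\gamma\gamma_D^2/(2P)$, so the inequality of arithmetic and geometric means gives the remaining claims. Part 3 is proved in Appendix~\ref{app:ex}.

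For part 4, $\gamma_L$ is the coefficient of $1/L$ in $\varphi(Y^L)$. It vanishes because $Y^L=Y+\mathcal O(1/L)$. Next, $\gamma_M=\lim_L\mathsf c_{1,1}(\tau^L,G_\infty)$ comes only from $m=2$, with kernel
\[
\partial_{\{1,2\}}\varphi(y)=\nabla\varphi(Y^L)\cdot\partial_{\{1,2\}}y+\nabla^2\varphi(Y^L)[\partial_{\{1\}}y,\partial_{\{2\}}y].
\]
The second term has no edges, and so produces no factor $D$. The first contributes at most $C\|\nabla\varphi(Y^L)\|_1$, which tends to zero. The bound follows from Theorem~\ref{thm:main} with $n=2$.

For the corollary, the three expansion variables all equal $1/s$ at the shape $(s,s,s)$. Thus there is a polynomial $\Pi$ of degree below $n$ with $\Risk(s')=\Pi(1/s')+\mathcal O(s^{-n})$ for all $s'\ge s$. The $\lambda_i$ are the Lagrange weights for evaluating $\Pi$ at $1/S$ from the nodes $1/(is)$, and they are bounded because $s/S\in[0,1]$. Finally, $\varphi(\bar y)$ has bounded variance, and each of the $ns^{2n}$ runs uses at most $2(ns)^3$ residual parameters.\qed

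\section{Conclusion \& Future Research}
Over a fixed training horizon, the expected loss of a deep ResNet is governed at every order by $1/L$, $D/(LM)$ and $1/D$. When $M\asymp D$, the first order has the form fitted to language models in \cite{depth}, and gives the exponent $1/3$. This shows that the form can arise from the training dynamics alone, without any power law in the data. It does not show that the same mechanism is responsible in language models.

The forest argument uses only that a unit reads the hidden states through inner products. We expect it to extend to attention heads of fixed dimension, for which a new stability estimate would be needed. Non-Gaussian initialisations and adaptive optimisers break this rotational symmetry, and are not covered. Our constants also grow rapidly with $K$. How the coefficients and their signs behave over long training horizons remains open.

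\appendix
\section{Consistent Functions of the Layer Weights}\label{app:depth}
Let $\mathcal F$ be the class of consistent functions $f(\tau)$, with values in a Banach space, that are smooth on each simplex $\{\tau\in\R_+^L:\sum_l\tau_l\le2\}$ and whose partial derivatives of order $r\ge0$ are bounded by constants $C_r$ independent of $L$.

\begin{lemma}\label{lem:depth}
For $f\in\mathcal F$, there are coefficients $f_{(i)}$ such that $f(\tau^L)=\sum_{i<n}f_{(i)}L^{-i}+\mathcal O(L^{-n})$ for every $n$. The coefficients and the remainder are bounded in terms of $n$ and $(C_r)$.
\end{lemma}
\begin{proof}
Averaging over permutations of the coordinates preserves consistency, the derivative bounds and $f(\tau^L)$. Hence we may restrict $\mathcal F$ to symmetric functions.

\emph{Step 1: Derivatives.} Let $f^{[r]}(\tau):=\partial_t^rf(t,\tau)|_{t=0}$ be the derivative in an additional coordinate, so that $f^{[r]}\in\mathcal F$. Let $\tau^{-l}$ be $\tau$ with its $l$-th coordinate set to zero. By symmetry and consistency, $\partial_l^rf(\tau^{-l})=f^{[r]}(\tau^{-l})$. Taylor's formula gives
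\[
f(\tau^{-l})=f(\tau)-\sum_{1\le r<n}\frac{\tau_l^r}{r!}f^{[r]}(\tau^{-l})+\mathcal O(\tau_l^n).
\]
By induction on $n$, it follows that $f(\tau^{-l})=\sum_{r<n}\tau_l^rf_r(\tau)+\mathcal O(\tau_l^n)$, with $f_r\in\mathcal F$ independent of $l$. Apply this to each $f^{[r+1]}$ in the Taylor expansion of $\partial_lf$ about $\tau^{-l}$. We obtain $g_r\in\mathcal F$, independent of $l$, such that
\[
\partial_lf(\tau)=\sum_{r<n}\tau_l^r\,g_r(\tau)+\mathcal O(\tau_l^n).
\]

\emph{Step 2: Moving the weights.} Let $\sigma_r(\tau):=\sum_l\tau_l^r$, and let $\tau(t)$ be a segment of probability vectors with all entries at most $\epsilon$. Since $\sum_l\dot\tau_l=0$ and $\sum_l|\dot\tau_l|\le2$,
\begin{equation}\label{eq:move}
\frac d{dt}f(\tau(t))=\sum_{1\le r<n}\frac{g_r(\tau(t))}{r+1}\,\frac d{dt}\sigma_{r+1}(\tau(t))+\mathcal O(\epsilon^n).
\end{equation}
Any two probability vectors can be joined by a segment after padding with zeros. The case $n=1$ therefore gives $f(\tau)=f_{(0)}+\mathcal O(\|\tau\|_\infty)$ for some constant $f_{(0)}$.

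\emph{Step 3: Induction.} Suppose that, on probability vectors, every function in $\mathcal F$ is a polynomial in $\sigma_2,\sigma_3,\dots$ up to $\mathcal O(\|\tau\|_\infty^n)$. Split each weight into $(t\tau_l,(1-t)\tau_l)$, for $0\le t\le\frac12$. Along this segment, $\sigma_r(\tau(t))=(t^r+(1-t)^r)\sigma_r(\tau)$. Use \eqref{eq:move} at order $n+1$, and apply the hypothesis to the $g_r$. Since $\sigma_{r+1}\le\|\tau\|_\infty$ for $r\ge1$, integration gives
\[
f(\tau)-f(\tau(\tfrac12))=\Pi(\sigma_2(\tau),\sigma_3(\tau),\dots)+\mathcal O(\|\tau\|_\infty^{n+1}),
\]
where the polynomial $\Pi$ has no constant term. Each halving multiplies $\sigma_r$ by $2^{1-r}$ and $\|\tau\|_\infty$ by $\frac12$, and under repeated halving $f$ tends to $f_{(0)}$. Summing the resulting geometric series proves the hypothesis at order $n+1$. The lemma follows from $\sigma_r(\tau^L)=L^{1-r}$.
\end{proof}

\section{Examples}\label{app:ex}
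\subsection{Regular Losses}
The loss $\frac1{2V}|y-\mathfrak t|^2$ is regular if the entries of the target $\mathfrak t$ are bounded. For the cross-entropy, let $\mathfrak t$ and $\varpi$ be probability vectors, and set
\[
\ell(y):=\log\sum_c\varpi_ce^{y_c}-\sum_c\mathfrak t_cy_c.
\]
Uniform $\varpi$ gives the usual loss, up to a constant. Other choices add fixed offsets to the logits, such as the logarithms of the token frequencies. The $r$-th derivative of the first term is a joint cumulant of class indicators. It is thus a fixed linear combination, over the partitions of $[r]$, of products with one predicted probability for each block, in which all indices in a block agree. For $\|y\|_\infty\le R$, the probability of class $c$ is at most $e^{2R}\varpi_c$. Hence \eqref{eq:regular} holds with $\Lambda_{r,R}=C_re^{2rR}$, whatever $V$ and $\varpi$.

\subsection{A Task with Three Positive Coefficients}
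Take one sample with $|x|=1$, and let $V=K=1$, $\rho=\sin$, $\cl(q)=q$ and $\eta_{\mathrm{in}}=0$. Let $\ell(y)=\frac12(y-1)^2$ and $\varphi=\ell(y_1)$, and fix $\eta_{\mathrm{out}}\in(1,2)$.

\paragraph{The coefficients $\gamma_M$ and $\gamma_D$.} First let $\eta=0$, and put $v:=|h_L|^2$. Then $y_1-1=(1-y_0)(\eta_{\mathrm{out}}v-1)$, and $y_0\sim\mathcal N(0,v/D)$ given $h_L$. Hence
\[
\E\ell(y_1)=\tfrac12\E\big[(1+v/D)(\eta_{\mathrm{out}}v-1)^2\big].
\]
Given $e_x$, the process $\zeta_l:=h_l-e_x$ is a martingale. Its increments are conditionally isotropic Gaussians, of variance $N^{-2}\sum_{l(j)=l}\sin^2p_j\le1/(LN)$ per coordinate. Thus $\zeta_l=\mathcal O_*(\sqrt\alpha)$ and $\ip{e_x}{\zeta_l}=\mathcal O_*(N^{-1/2})$. Let $Z$ be a standard Gaussian. As $\alpha\to0$ and $D\to\infty$, it follows that
\[
\E v=1+\alpha\,\E\sin^2Z+o(\alpha),\qquad\E(v-1)^2=\frac2D+o\Big(\alpha+\frac1D\Big).
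\]
All moments of $y_1$ are bounded, so the cap changes the expected loss by $\mathcal O(e^{-\sqrt D/4})$. Comparison with Theorem~\ref{thm:main} gives
\[
\gamma_M=\eta_{\mathrm{out}}(\eta_{\mathrm{out}}-1)\,\E\sin^2Z>0,\qquad\gamma_D=\eta_{\mathrm{out}}^2+\tfrac12(\eta_{\mathrm{out}}-1)^2>0.
\]
By continuity, both remain positive for small $\eta>0$. For $0<\eta_{\mathrm{out}}<1$, the same formula gives $\gamma_M<0$, so positivity is not universal.

\paragraph{The coefficient $\gamma_L$.} Let $\eta>0$. At $G_\infty$, the embeddings $h:=e_x$ and $w:=e_1$ are orthonormal. At step zero, the mean-field model has hidden states $h$ and adjoint variables $-w$ in every layer. Put $p:=\ip{\theta^2}h$, $p':=\ip{\theta^2}w$ and $g:=\ip{\theta^1}w$, which are independent standard Gaussians. Then
\[
\phi_1=\theta^1+\eta\sin(p)\,w,\qquad\psi_1=\theta^2+\eta g\cos(p)\,h.
\]
At a hidden state $h+\lambda w$, the mean residual at step one is $f(\lambda)w$, where
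\[
f(\lambda)=\E\big[(g+\eta\sin p)\sin(p+\eta g\cos p+\lambda p')\big]=\eta\,e^{-\lambda^2/2}\,\E e^{-\eta^2\cos^2(p)/2}>0.
\]
Therefore $Y_1^L=\eta_{\mathrm{out}}+\lambda_L$, with $\lambda_0=0$ and $\lambda_l=\lambda_{l-1}+f(\lambda_{l-1})/L$. Let $\Theta(\lambda):=\int_0^\lambda du/f(u)$, and let $\lambda_*>0$ solve $\Theta(\lambda_*)=1$. Each layer increases $\Theta$ by $L^{-1}-\frac12L^{-2}f'(\lambda_{l-1})+\mathcal O(L^{-3})$. Summing over the layers gives
\[
\Theta(\lambda_L)=1-\frac1{2L}\log\frac{f(\lambda_*)}{f(0)}+\mathcal O(L^{-2})=1+\frac{\lambda_*^2}{4L}+\mathcal O(L^{-2}).
\]
Hence $\gamma_L=\frac14(\eta_{\mathrm{out}}+\lambda_*-1)f(\lambda_*)\lambda_*^2>0$. For small $\eta>0$, the training step lowers the limiting loss and all three coefficients are positive. This proves part 3 of Theorem~\ref{thm:third}.

\end{document}
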